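\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\renewcommand{\i}{{\rm i}}
\newcommand{\e}{{\rm e}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\vv}{\mathbf v}
\newcommand{\Ss}{\mathcal S}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\Large The band structure of B-spline Galerkin discretizations of arbitrary degree and smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Galerkin discretization of $-u''=\lambda u$ by splines of degree $p$ and smoothness $C^k$ on a uniform one-dimensional mesh has a matrix-valued spectral symbol with $p-k$ eigenvalue functions, known as the acoustical and optical branches. We prove that, for all $p$ and $k$, the ranges of these branches are pairwise disjoint. We prove that all branches are strictly monotone, with the possible exception of finitely many pairs $(p,k)$, and that for every pair this holds for the branches lying below the frequency $\pi(p+1)$. For $p\to\infty$ and $k/p\to\sigma<1$, we compute in terms of elliptic functions the limiting shape of the individual branches and the widths of the stop bands in an explicit frequency range. The main tool is an exact transport equation for a family of discrete orthogonal polynomials. We also address the three conjectures on exact eigenvalue formulas posed by Barbarino, Ekstr\"om, Garoni, Meadon, Serra-Capizzano, and Vassalos: one is proved, one is reduced to a case that they verified by computer, and one is shown to be false for all large $p$.
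\end{abstract}

\section{Introduction}

Throughout this paper, $p\ge1$, $0\le k\le p-1$, and $r=p-k$. Consider the problem $-u''=\lambda u$, $u(0)=u(1)=0$, and its Galerkin discretization by $C^k$ splines of degree $p$ on $n$ equal elements. The choice $k=0$ gives classical finite elements, and $k=p-1$ gives the smoothest isogeometric method. Let $K_{n,p,k}$ and $M_{n,p,k}$ be the stiffness and mass matrices in the B-spline basis, and let $L_{n,p,k}=M_{n,p,k}^{-1}K_{n,p,k}$. The sequences $\{n^{-1}K_{n,p,k}\}_n$, $\{nM_{n,p,k}\}_n$, $\{n^{-2}L_{n,p,k}\}_n$ have asymptotic spectral distributions described by $r\times r$ matrix-valued symbols $f_{p,k}$, $h_{p,k}$, $e_{p,k}=h_{p,k}^{-1}f_{p,k}$ \cite[Theorem~6.17]{BGS}.

A spectral distribution says nothing by itself about individual eigenvalues. Barbarino, Ekstr\"om, Garoni, Meadon, Serra-Capizzano, and Vassalos \cite{source} gave conditions under which it does. In the scalar case, they proved that the eigenvalues are exact samples of the symbol on an asymptotically uniform grid if, roughly speaking, the symbol is piecewise monotone and there are no outliers. In the matrix-valued case, they obtained uniform approximation once the eigenvalues can be allotted to the ranges of the branches. For $k\le1$, they also found by computer that the eigenvalues of the three matrices above are exact samples on uniform grids, and they stated three conjectures about this \cite[Appendix~A]{source}. To apply such results to splines, one must know whether the branches of $e_{p,k}$ overlap and whether they are monotone.

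Spectral branches and stop bands appear throughout the computational literature \cite{CRBH,review,PDC}. The proofs known to us concern the two extreme values of $k$. For $k=p-1$, the symbol is scalar, its monotonicity was proved in \cite{almost}, and closed-form eigenvalues for outlier-free subspaces were obtained in \cite{Lam}. For $k=0$, the dispersion relation and its high-degree behavior were analyzed by Ainsworth \cite{Ains}, and exact eigenvalue formulas appear in \cite{EFS}. For intermediate $k$, the dispersion relation involves $\cos k\theta$ and $\cos(k+1)\theta$, not only $\cos\theta$, so the usual argument for Hill's equation is unavailable.

In this paper, we treat arbitrary smoothness.
\begin{itemize}
\item Our first main result (Theorem~\ref{t1}) states that, for all $p$ and $k$, any two consecutive branches are separated by a nonempty stop band.
\item Our second main result (Theorem~\ref{t2}) gives strict monotonicity of all branches for all but finitely many pairs $(p,k)$. For every pair, it covers the branches below the frequency $\pi(p+1)$.
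\item Our third main result (Theorem~\ref{t3}) identifies the limit of a single optical branch as $p\to\infty$ and $k/p\to\sigma<1$, in the frequency range where the stop bands have positive limiting width. For $\sigma>0$, these are alternately wide and narrow.
\item Our last main results (Theorems~\ref{t4} and~\ref{t5}) locate the eigenvalues for every $n$ and deal with the three conjectures of \cite{source}.
\end{itemize}
We express the branches through orthogonal polynomials on the reciprocals of a shifted lattice. Shifting the lattice yields a $2\times2$ linear system, from which everything else is derived. The monotone motion of zeros is in the spirit of Markov's theorem \cite[\S6.12]{Sz}. In the high-degree limit, we use standard ideas from the theory of Toda lattices \cite{Teschl} and rotation numbers \cite{JM}.

Section~\ref{main} contains the statements and Section~\ref{proofs} the proofs. Section~\ref{ex} gives examples, and Section~\ref{conc} lists what remains open.

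\section{Main results}\label{main}

\subsection{Notation and terminology}
We set $N=2p+2$. Congruences between real numbers are modulo $2\pi$.

\medskip\noindent\textbf{Symbols.} Let $\Ss^\theta$ be the $r$-dimensional space of $C^k$ splines of degree $p$ on $\R$ with integer breakpoints such that $s(x+1)=\e^{\i\theta}s(x)$. The quasi-periodizations of $r$ consecutive B-splines form a basis. Up to transposition, $f_{p,k}(\theta)$ and $h_{p,k}(\theta)$ are the matrices of the forms $\int_0^1|s'|^2$ and $\int_0^1|s|^2$ in this basis. Eigenvalues are numbered in increasing order. ``Even'' and ``odd'' splines refer to the reflection $x\mapsto-x$.

\begin{definition}[\textbf{branches and bands}]
The $j$th branch is $\omega_j(\theta)=\sqrt{\lambda_j(e_{p,k}(\theta))}$, and the $j$th band is $I_j=\omega_j([0,\pi])$. For $x\in((j-1)\pi,j\pi)$, we put $\omega(x)=\omega_j(\theta)$, where $\theta\in(0,\pi)$ and $x\equiv\pm\theta$. At multiples of $\pi$, the symbol $\omega(x)$ stands for either one-sided limit.
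\end{definition}

\noindent\textbf{Grids.} As in \cite{source}, $\Theta_n=\{i\pi/n:i=0,\ldots,n\}$, and superscripts list the endpoints that are removed.

\medskip\noindent\textbf{Elliptic quantities.} Let $\mathsf K,\mathsf E$ be the complete elliptic integrals of modulus $\kappa$. For $\sigma\in[0,1)$, define $\kappa\in[0,1)$ and $\mu_\pm$ by
\begin{equation}\label{kappa}
\frac{\mathsf K-\mathsf E}{\kappa\mathsf K}=\sigma,\qquad\mu_+=\frac{2\mathsf K}\pi,\qquad\mu_-=\kappa\mu_+.
\end{equation}
The first quotient is $\kappa$ times the mean of $\sin^2t$ for the weight $(1-\kappa^2\sin^2t)^{-1/2}$, so it increases strictly from $0$ to $1$. Put
\begin{equation}\label{beta}
R(\mu)=(\mu^2-\mu_-^2)(\mu^2-\mu_+^2),\qquad\beta(\theta)=(-1)^r\mu_-\sn(\mu_+\theta,\kappa).
\end{equation}
For $\mu\in(\mu_-,\mu_+)$, define $\gamma\in(0,\pi/2)$ by $\mu^2=\mu_+^2\cos^2\gamma+\mu_-^2\sin^2\gamma$, and let
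\begin{align*}
\psi&=\int_{\mu_-}^\mu\frac{t^2-\sigma\mu_+\mu_-}{\sqrt{-R(t)}}\,{\rm d}t,&\varphi(\theta)&=\arg\bigl(\mu^2-\beta^2-\beta'+\i\sqrt{-R(\mu)}\bigr)\in(0,\pi),\\
\chi(\theta)&=\psi\theta+\int_0^\theta\frac{\mu\sqrt{-R(\mu)}}{\mu^2-\beta(t)^2}\,{\rm d}t,&F(\theta)&=\cos\varphi\cos\chi-\frac\beta\mu\sin\varphi\sin\chi.
\end{align*}

\subsection{Statements of the main results}

\begin{theorem}\label{t1}
For all $p$ and $k$, we have $\max I_j<\min I_{j+1}$ for $j=1,\ldots,r-1$, and every band has length greater than $\pi$. For $\theta\in\{0,\pi\}$ and $\omega_j(\theta)\ne0$, the $j$th eigenfunction in $\Ss^\theta$ has the parity of $p+j$.
\end{theorem}

In particular, the eigenvalues of $e_{p,k}(\theta)$ are simple, and hence analytic in $\theta$.

\begin{theorem}\label{t2}
There is an absolute constant $p_0$ such that $(-1)^{j-1}\omega_j$ is strictly increasing on $[0,\pi]$ in each of the following cases:
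\[ \text{\rm(a)}\ I_j\subseteq[0,\pi(p+1)];\qquad\text{\rm(b)}\ k=0;\qquad\text{\rm(c)}\ p\ge p_0. \]
\end{theorem}

\begin{remark}
Case (b) is elementary. Case (c) holds for all $k$ and $j$, but its proof uses compactness and gives no value for $p_0$. We have not proved monotonicity in the finitely many cases left out by (a)--(c).
\end{remark}

\begin{theorem}\label{t3}
Let $p\to\infty$ and $k/p\to\sigma\in[0,1)$. Choose $j=j(p)$ so that $N/\omega_j(0)\to\mu\in(\mu_-,\mu_+)$, which is possible for every such $\mu$. Assume that $r$ and $j$ have fixed parities. Then, uniformly on $[0,\pi]$,
\[ \omega_j(\theta)-\omega_j(0)\to(-1)^{j-1}\,\frac{\arccos F(\theta)-\arccos F(0)}\psi. \]
Moreover,
\[ |I_j|\to\frac{\pi-2\gamma}\psi,\qquad\min I_{j+1}-\max I_j\to\frac2\psi\Bigl(\gamma+(-1)^{r-j}\arctan(\kappa\tan\gamma)\Bigr). \]
\end{theorem}

We now pass to finite $n$ and rescale the domain to $[0,n]$. Let $\Ss_n$ be the Galerkin space. Let $\Ss_n^{\rm odd}$ be the subspace on which all derivatives of even order $\le k$ vanish at both endpoints; for $k=p-1$, such subspaces were used in \cite{HHRS,MSS}. Its codimension is at most $q=2\lfloor k/2\rfloor$, so $\Ss_n^{\rm odd}=\Ss_n$ for $k\le1$.

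\begin{theorem}\label{t4}
For all $n,p,k$, the following properties hold.
\begin{enumerate}
\item The Galerkin eigenvalues on $\Ss_n^{\rm odd}$ are $\lambda_j(e_{p,k}(\theta))$, $j=1,\ldots,r$, where $\theta$ runs over $\Theta_n^{0,\pi}$ if $p+j$ is even, over $\Theta_n$ if $p+j$ is odd and $j>1$, and over $\Theta_n^0$ if $p+j$ is odd and $j=1$.
\item Let $\lambda_J=\lambda_J(n^{-2}L_{n,p,k})$. Each component of $(0,\infty)\setminus\bigcup_jI_j$ contains at most $q$ of the numbers $\sqrt{\lambda_J}$. If all branches are strictly monotone, each of the remaining numbers satisfies
\[ \sqrt{\lambda_J}=\omega(x)\quad\text{for some }x\in[(J-q)\pi/n,\,J\pi/n]. \]
\item If $k\le1$, the spectrum of $n^{-1}K_{n,p,k}$ is the multiset union of the spectra of $K_{1,p,k}$ and of $f_{p,k}(i\pi/n)$, $i=1,\ldots,n-1$. The same holds for $nM_{n,p,k}$, $M_{1,p,k}$, and $h_{p,k}$.
\end{enumerate}
\end{theorem}

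For $k\le1$, statement 1 is Conjecture~A.3 of \cite{source}. Conjecture~A.1 asserts that certain grids, tabulated for $p\le100$ and checked for $n\le100$, give the eigenvalues of $n^{-1}K_{n,p,k}$ for every $n$. By statement 3, it follows from its case $n=1$, which belongs to the computer-verified Theorem~A.1 of \cite{source}.

Conjecture~A.2 prescribes grids for the eigenvalues of $nM_{n,p,k}$ by means of an integer sequence $\alpha_p\sim\sqrt{2p}$. For $k=1$ and $p>2$, it samples $\lambda_{p-1}(h_{p,1})$ on $\Theta_n^{0,\pi}$. For $p-\alpha_p\le j\le p-2$, it samples $\lambda_j(h_{p,1})$ on $\Theta_n^0$ or $\Theta_n^\pi$, according as $p+j$ is even or odd.

\begin{theorem}\label{t5}
Conjecture~{\rm A.2} of \cite{source} is false for $k=n=1$ and all sufficiently large $p$.
\end{theorem}

\section{Proofs of the main results}\label{proofs}

\subsection{Orthogonal polynomials and a transport equation}
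For $\theta\in(0,2\pi)$, write $y=1/\xi$ and $\rho=\sum_{\xi\equiv\theta}\xi^{-2k-2}\delta_{1/\xi}$. Let $P_j$ be the monic orthogonal polynomials of $\rho$, with norms $\nu_j$ and recurrence
\[ P_{j+1}=(y-b_j)P_j-a_j^2P_{j-1},\qquad a_j=\nu_j/\nu_{j-1}. \]
Their coefficients are rational in $\cot(\theta/2)$, because the moments are polynomials in it. Let $\tilde P_j,\tilde\nu_j$ correspond to the lattice $2\pi\Z\setminus\{0\}$. In Heine's formulas, the terms containing the node $1/\theta$ dominate as $\theta\downarrow0$. Hence
\begin{equation}\label{heine}
\theta P_j\to-\tilde P_{j-1},\qquad\theta\nu_j\to\tilde\nu_{j-1},\qquad j\ge1.
\end{equation}
Thus, for $j\ge1$, the function $P_j/\nu_j$ continues analytically to $\theta\in\R$ and is $2\pi$-antiperiodic. Likewise, $a_{j+1}>0$ and $b_j$ continue as $2\pi$-periodic functions, even and odd respectively. Define
\[ m(\xi,\theta)=\frac{P_{r+1}(1/\xi)}{P_r(1/\xi)},\qquad a=a_{r+1},\qquad b=b_r. \]
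By interlacing, $m(\cdot,\theta)$ is a real rational function mapping the upper half-plane into the lower one. It has a pole at $0$, and $m(-\xi,\theta)=-m(\xi,-\theta)$.

\begin{lemma}\label{secular}
For $\omega>0$, the number $\omega^2$ is an eigenvalue of $e_{p,k}(\theta)$ if and only if $m(\omega,\theta)=m(-\omega,\theta)$ in $\R\cup\{\infty\}$.
\end{lemma}
\begin{proof}
Write $s\in\Ss^\theta$ as $\sum_{\xi\equiv\theta}v(\xi)\e^{\i\xi x}$. The distribution $s^{(p+1)}$ is a combination of derivatives of order $<r$ of a quasi-periodic Dirac comb. For $\theta\not\equiv0$, therefore, $v=y^{k+2}Q(y)$ with $Q$ an arbitrary polynomial of degree $<r$. The stiffness and mass forms become $\int|Q|^2{\rm d}\rho$ and $\int y^2|Q|^2{\rm d}\rho$. So $Q$ is an eigenvector exactly when
\begin{equation}\label{pencil}
(1-\omega^2y^2)Q\in{\rm span}\{P_r,P_{r+1}\}.
\end{equation}
Such a $Q\ne0$ exists if and only if a nonzero element of this span vanishes at $\pm1/\omega$. For $\theta=0$, we split off the constants and use $\deg Q<r-1$ and $\tilde P_{r-1},\tilde P_r$.
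\end{proof}

\begin{lemma}\label{transport}
Let $D=\partial_\theta+\partial_\xi$ and $\vv=\xi^{-k}\nu_r^{-1}(P_r,NP_{r+1})^T$. Then
\begin{equation}\label{sys}
D\vv=\begin{bmatrix}\frac N{2\xi}-pb&-\frac{N-1}N\\[2pt]N(N+1)a^2&pb-\frac N{2\xi}\end{bmatrix}\vv.
\end{equation}
Consequently,
\begin{equation}\label{ric}
Dm=(N+1)a^2+(N-1)m^2+(2pb-N/\xi)m.
\end{equation}
Moreover, for $j\ge1$,
\begin{equation}\label{toda}
a_{j+1}'=a_{j+1}[(j+k)b_j-(j+k+2)b_{j+1}],\qquad b_j'=(2j+2k-1)a_j^2-(2j+2k+3)a_{j+1}^2-b_j^2.
\end{equation}
\end{lemma}
\begin{proof}
The functions $\pi_j=y^{k+1}P_j/\nu_j$ are orthonormal on the lattice, and $y\pi=\mathcal J\pi$, where $\mathcal J$ is the Jacobi matrix. Since $Dy=-y^2$, we have $D\pi=\mathcal A\pi$, where $\mathcal A$ vanishes above its first superdiagonal and $\mathcal A_{j,j+1}=-(j+k+1)a_{j+1}$. Differentiating the orthonormality relations shows that $\mathcal A$ is antisymmetric. Hence
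\begin{equation}\label{lax}
D\pi_j=(j+k)a_j\pi_{j-1}-(j+k+1)a_{j+1}\pi_{j+1}.
\end{equation}
Applying $D$ to $y\pi=\mathcal J\pi$ gives $\mathcal J'=[\mathcal A,\mathcal J]-\mathcal J^2$, whose entries are \eqref{toda}. Finally, take $j=r,r+1$ in \eqref{lax} and eliminate $\pi_{r-1},\pi_{r+2}$ by the recurrence. Since $\vv=\xi(\pi_r,Na\pi_{r+1})^T$, we obtain \eqref{sys}.
\end{proof}

We call the lines $\xi-\theta={\rm const}$ characteristics.

\begin{lemma}\label{curves}
There are bijections $A:(0,\pi(r+1))\to(0,\infty)$ and $B:(0,\pi r)\to(0,\infty)$ with $A',B'>1$ such that the positive zeros and poles of $m(\cdot,\theta)$ are the numbers $A(x)$ and $B(x)$ with $x\equiv\theta$. Wherever defined, $A(x)<B(x)<A(x+2\pi)$, and $m(\xi,\theta)<0$ for $\xi>0$ exactly on the intervals $(A(x),B(x))$. Here $B(x)=\infty$ for $x\ge\pi r$.
\end{lemma}
\begin{proof}
By \eqref{ric}, $Dm>0$ at a zero and $D(-1/m)>0$ at a pole. Since $m$ increases in $y$, every zero $t(\theta)$ of $P_j$, $j\in\{r,r+1\}$, satisfies $t'<-t^2$. By \eqref{heine}, the largest zero comes from $+\infty$ at $\theta=0$, the smallest goes to $-\infty$ at $\theta=2\pi$, and the $i$th largest at $2\pi$ matches the $(i+1)$th largest at $0$. The zeros thus join into one decreasing analytic function on $(0,2\pi j)$, which is odd about $\pi j$. Its reciprocal on $(0,\pi j)$ is $B$ or $A$. The remaining claims follow from interlacing.
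\end{proof}

We also set $B(x)=0$ for $x\le0$ and $A(x)=\infty$ for $x\ge\pi(r+1)$. For $\xi>0$, write $Nm=\cot\Phi$ with $\Phi$ continuous. By Lemma~\ref{curves}, we can normalize it so that
\begin{equation}\label{Phi}
\partial_\xi\Phi>0,\qquad\Phi(B(x),x)=0,\qquad\Phi(A(x),x)=-\tfrac\pi2,\qquad\Phi(\xi,\theta+2\pi)=\Phi(\xi,\theta)-\pi.
\end{equation}

\begin{lemma}\label{sep}
At $\xi=\infty$, the monodromy matrix of \eqref{sys} is $-I$, and every real solution of \eqref{ric} has exactly one zero and one pole per period. Moreover,
\begin{equation}\label{abs}
A(x+2\pi)>B(x)+2\pi\quad(0<x<\pi r),\qquad A(j\pi)>B((j-1)\pi)+\pi\quad(1\le j\le r).
\end{equation}
\end{lemma}
\begin{proof}
The solution $m_0=m(\infty,\cdot)$ is odd and periodic. Its poles are at $\theta\equiv\pi r$ and its zeros at $\theta\equiv\pi(r+1)$.

For a second solution, let $\hat\pi_j=\sum_\xi y^k\pi_j$, summed symmetrically. Since $\sum_\xi y^{k+1}\pi_j=0$ for $j\ge1$, the numbers $\hat\pi_j$ satisfy \eqref{lax} and the recurrence at $y=0$ for $j\ge1$. So $\hat m_0=a\hat\pi_{r+1}/\hat\pi_r$ solves \eqref{ric} at $\xi=\infty$. It is an odd rational function of $\cot(\theta/2)$. It differs from $m_0$, because the Christoffel--Darboux formula gives
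\[ P_r(0)\int y^{-1}P_{r+1}\,{\rm d}\rho-P_{r+1}(0)\int y^{-1}P_r\,{\rm d}\rho=\nu_r^2. \]
Distinct solutions never meet, so $\{m_0,\hat m_0\}=\{0,\infty\}$ on $\pi\Z$. The flow from $0$ to $\pi$ is therefore a map $m\mapsto C/m$. By the symmetry $m(\theta)\mapsto-m(-\theta)$, the flow from $-\pi$ to $0$ is the same map. Their composition is the identity, and antiperiodicity of $\xi^k\vv$ fixes the sign. All solutions turn once per period, as $m_0$ does.

Now follow the characteristic forward from $(B(x),x)$. While $m<0$, the term $-Nm/\xi$ in \eqref{ric} is positive. Thus $m$ reaches $0$ earlier than the solution at $\xi=\infty$ that has a pole at $x$. This happens at some $\theta<x+2\pi$, and at some $\theta<x+\pi$ if $x\in\pi\Z$. By \eqref{Phi}, $A(\theta)-\theta=B(x)-x$. Since $A'>1$, we obtain \eqref{abs}; the case $j=1$ is just $A(\pi)>\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}
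\begin{proof}
For $x\in((j-1)\pi,j\pi)$, put $x^-=2(j-1)\pi-x$ and $x^+=2j\pi-x$. The function $m(\xi,x)+m(\xi,-x)$ has a pole at $0$ and $r$ distinct positive poles $B(x')$, $x'\equiv\pm x$. It decreases between them, so it has one root between consecutive poles. By Lemma~\ref{secular}, these roots are the $r$ eigenfrequencies. The same argument applies to $1/m$, with the $r+1$ poles $A(x')$. Hence
\begin{equation}\label{encl}
B(x^-)<\omega(x)<B(x),\qquad A(x)<\omega(x)<A(x^+).
\end{equation}
In particular,
\begin{equation}\label{edges}
\omega((j-1)\pi+0)=B((j-1)\pi),\qquad\omega(j\pi-0)=A(j\pi),
\end{equation}
and $|I_j|>\pi$ by \eqref{abs}. The function $\Sigma=A^{-1}+B^{-1}$ is increasing, and \eqref{encl} gives
\[ 2(j-1)\pi=x+x^-<\Sigma(\omega(x))<x+x^+=2j\pi. \]
At the nonzero values \eqref{edges}, both inequalities remain strict by Lemma~\ref{curves}. So the bands are disjoint.

At $\theta=\pi$, the polynomial in \eqref{pencil} is $P_{r+1}$ for odd $j$ and $P_r$ for even $j$, by \eqref{edges}. At $\theta=0$, it is $\tilde P_{r-1}$ for odd $j>1$ and $\tilde P_r$ for even $j$. Each of these has the parity of its degree. In all cases, $y^{k+2}Q$ has the parity of $p+j$.
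\end{proof}

\subsection{A criterion for monotonicity}
Fix $j$, and let $\omega=\omega(x)$ with $x\in((j-1)\pi,j\pi)$. We measure the distances to nearby zeros and poles in units of $\omega/N$:
\begin{align*}
d_1&=\tfrac N\omega(\omega-B(x^-)),&e_1&=\tfrac N\omega(\omega-A(x)),&\ell_1&=\tfrac N\omega(\omega-B(x-2\pi)),\\
d_2&=\tfrac N\omega(A(x^+)-\omega),&e_2&=\tfrac N\omega(B(x)-\omega),&\ell_2&=\tfrac N\omega(A(x+2\pi)-\omega).
\end{align*}

\begin{lemma}\label{crit}
Let $p\ge2$. Suppose that, throughout $((j-1)\pi,j\pi)$,
\begin{equation}\label{H}
d_1+d_2\ge4,\qquad\ell_i\ge\min(e_i+4,\,6),\quad i=1,2.
\end{equation}
Then $\omega'>0$ on this interval.
\end{lemma}
\begin{proof}
\emph{Step 1: static bounds.} Let $g=m(\cdot,x)$, so that $g(\omega)=g(-\omega)<0$. Set
\[ X=\frac\omega N\frac{g'}g(\omega),\quad Y=\frac\omega N\frac{g'}g(-\omega),\quad c_\pm=\pm\frac\omega N\frac{g''}{g'}(\pm\omega),\quad\tilde c_+=c_+-2X,\quad\tilde c_-=c_-+2Y. \]
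Factoring $g$ shows that $(g'/g)(\xi)=\int_{\{g>0\}}(t-\xi)^{-2}{\rm d}t$ when $g(\xi)<0$. If $t>0$ lies in $(B(x-2\pi),B(x^-))$ or in $(A(x^+),A(x+2\pi))$, then $g(t)>0$ or $g(-t)>0$ by Lemma~\ref{curves}. Therefore
\begin{equation}\label{XY}
X\ge\frac1{e_i}-\frac1{\ell_i},\qquad Y\le\frac1{d_1}+\frac1{d_2},\qquad X+Y\ge\frac1{d_1}+\frac1{d_2}-\frac1{\ell_1}-\frac1{\ell_2}.
\end{equation}
By partial fractions, $g''/g'$ is a convex combination of the numbers $2/(t-\xi)$ over the poles $t$ of $g$. Similarly, $g''/g'-2g'/g$ is such a combination over the zeros. Hence
\begin{equation}\label{cb}
c_+\ge-2/\ell_1,\qquad c_-\ge-2/d_1,\qquad\tilde c_+\le2/\ell_2,\qquad\tilde c_-\le2/d_2.
\end{equation}

\emph{Step 2: evolution.} At the point $(\pm\omega(x),x)$, we have ${\rm d}/{\rm d}x=D+(\pm\omega'-1)\partial_\xi$. Differentiating $m(\omega,x)=m(-\omega,x)$ and using \eqref{ric}, we obtain
\begin{equation}\label{speed}
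\omega'=\frac{2+X-Y}{X+Y}.
\end{equation}
Next, differentiate \eqref{ric} in $\xi$ and evaluate at $\pm\omega$. In the difference, the terms involving $a$ and $b$ cancel, and
\[ \Gamma:=\frac\omega N\Bigl(\log\frac XY\Bigr)'=-2+\frac1N\Bigl(\frac1X-\frac1Y\Bigr)+(\omega'-1)c_+-(\omega'+1)c_-. \]
Where $X=Y=1/u$, we have $\omega'=u$ and
\begin{equation}\label{Gamma}
\Gamma=-2+(u-1)c_+-(u+1)c_-=2+(u-1)\tilde c_+-(u+1)\tilde c_-.
\end{equation}
The ratio $X/Y=g'(\omega)/g'(-\omega)$ extends smoothly to the upper endpoint, and to the lower one if $j>1$. By symmetry, it equals $1$ there, and $\omega'=0$. With $u=0$, the first expression in \eqref{Gamma} remains valid at the upper endpoint and the second at the lower one.

\emph{Step 3: a barrier.} We claim that, where $X/Y=1$,
\begin{equation}\label{barrier}
d_2\le0.6\implies\Gamma<0,\qquad d_1\le0.6\implies\Gamma>0.
\end{equation}
Assume $d_2\le0.6$, so that $z=1/d_1\le1/3.4<0.3$. If $u\le1$, then \eqref{cb} gives $\Gamma\le-2+4/3.4<0$. If $u>1$, then $X<1$. This forces $\ell_1,\ell_2\ge4.8$, since otherwise $e_i<0.8$ and $X\ge1/e_i-1/(e_i+4)>1$ for some $i$. Now \eqref{XY} gives $2/u\ge5/4+z$. Using $c_+\le2/u+2/\ell_2$, we find
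\[ -\frac\Gamma2\ge\frac1u-\frac{u-1}{4.8}-(u+1)z\ge\frac58-\frac z2-\frac{15+172z}{120+96z}>0. \]
The last expression decreases in $z$ and exceeds $0.02$ at $z=0.3$. The second implication is proved identically, using the second expression in \eqref{Gamma}, $z=1/d_2$, and $\tilde c_+\ge-2/u-2/\ell_1$.

\emph{Step 4: conclusion.} Suppose $\omega'(x_0)\le0$. Then $Y\ge X+2$ at $x_0$, so $1/d_1+1/d_2\ge2$. By \eqref{H}, one of $d_1,d_2$ is at most $0.6$ and the other is at least $3.4$. It follows that $\omega'>0$ wherever $d_1$ or $d_2$ lies in $(0.6,3.4)$, and at such points $d_1'\ge0$ and $d_2'\le0$.

If $d_2(x_0)\le0.6$, then $d_2\le0.6$ on $[x_0,j\pi]$. The ratio $X/Y$ is less than $1$ at $x_0$ and equals $1$ at $j\pi$. Its first return to $1$ contradicts \eqref{barrier}. If $d_1(x_0)\le0.6$, then $j>1$, because $d_1=N$ for $j=1$. We then reach the same contradiction by moving backward to $(j-1)\pi$.
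\end{proof}

\subsection{The transport equation in the high-degree limit}
In this subsection and the next, $p\to\infty$, $k/p\to\sigma<1$, the parity of $r$ is fixed, and we pass freely to subsequences. The branch of $\sqrt R$ in the upper half-plane is the one asymptotic to $\mu^2$. If $Na\to\alpha$, $Nb\to\beta$, and $N/\xi\to\mu$, then \eqref{sys} and the equation for $Nm$ become
\begin{equation}\label{lim}
\vv'=\begin{bmatrix}(\mu-\beta)/2&-1\\\alpha^2&(\beta-\mu)/2\end{bmatrix}\vv,\qquad W'=\alpha^2+W^2+(\beta-\mu)W.
\end{equation}
Let $T(\mu,\theta)$ be the monodromy matrix over $[\theta,\theta+2\pi]$, and let $\Delta(\mu)$ be its trace. Both are entire in $\mu$. For real $\mu$, let $\varrho(\mu)$ be the rotation number, that is, the mean number of poles per period of a real solution.

\begin{lemma}\label{elliptic}
We have $Na\to\alpha>0$ and $Nb\to\beta$ uniformly, with $\beta$ as in \eqref{beta}. For $\im\mu>0$, the Riccati equation in \eqref{lim} has the periodic solutions
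\begin{equation}\label{W}
W,\hat W=\frac{\mu^2-\beta^2-\beta'\pm\sqrt R}{2(\mu+\beta)},
\end{equation}
which are the roots of $\Pi_\mu(t)=(\mu+\beta)t^2-(\mu^2-\beta^2-\beta')t+\alpha^2(\mu-\beta)$. Moreover, $\varrho=1$ on $[0,\mu_-]$, $|\Delta|>2$ on $(0,\mu_-)$, and $\varrho=1-\psi\in(0,1)$ on $(\mu_-,\mu_+)$.
\end{lemma}
\begin{proof}
Until Step 4, $\beta$ denotes a limit of $Nb$ that has not yet been identified.

\emph{Step 1: compactness.} We claim that $\|yv\|\le\|v\|/(2j)$ in $\ell^2(\theta+2\pi\Z)$ whenever $j\ge1$ and $v\perp y^{k+1},\ldots,y^{k+j}$. For $k=0$, the sequence $v$ represents a function orthogonal to the polynomials of degree $<j$ on $(0,1)$. Up to a unimodular factor, $yv$ represents its primitive $V$ that vanishes at both ends. The Legendre expansion gives $\int|V|^2/(x(1-x))\le\|v\|^2/(j(j+1))$, which proves this case. To raise $k$ by one, use $\|yv\|^2\le\|v\|\,\|y^2v\|$ and apply the previous case to $yv$, as in \cite[Lemma~1]{SMS}. Taking $v=\pi_j$, we get $a_j^2+b_j^2+a_{j+1}^2\le1/(4j^2)$.

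By \eqref{toda} and the Arzel\`a--Ascoli theorem, $Na_{r+i}\to\alpha_i$ and $Nb_{r+i}\to\beta_i$ for all $i\in\Z$. The limits are bounded uniformly in $i$, are periodic, and satisfy the Toda equations
\[ \alpha_i'=\tfrac12\alpha_i(\beta_{i-1}-\beta_i),\qquad\beta_i'=\alpha_i^2-\alpha_{i+1}^2. \]
Put $\alpha=\alpha_1$, which is even, and $\beta=\beta_0$, which is odd. By Lemma~\ref{sep}, $T(0,\theta)=-I$ and $\varrho(0)=1$. This excludes $\alpha\equiv0$, so $\alpha>0$. By symmetry, $\Delta$ and $\varrho$ are even. By \eqref{Phi}, the angle $\Phi$ loses less than $\pi$ per period along a characteristic. Hence
\begin{equation}\label{rot}
0\le\varrho\le1.
\end{equation}

The transfer matrix of \eqref{sys} from $(\xi,\theta)$ to $(\xi+2\pi,\theta+2\pi)$ equals
\begin{equation}\label{Z}
-\bigl(I+(N/\xi)Z_p(\theta)+O(N^2/\xi^2)\bigr),
\end{equation}
uniformly in $p$ and $\theta$, and $Z_p\to Z=-\partial_\mu T(0,\cdot)$. The exact solution $\vv=\xi^{-k}(\vv_0+\vv_1/\xi+\cdots)$ is antiperiodic, so $Z_p\vv_0=-\frac{\pi k}{p+1}\vv_0$. Since $\det T=1$, the matrix $Z$ has eigenvalues $\pm\pi\sigma$, and
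\begin{equation}\label{sigma}
\Delta(\mu)=-2-\pi^2\sigma^2\mu^2+O(\mu^3),\qquad Z(\pi r)\,(0,1)^T=-\pi\sigma\,(0,1)^T.
\end{equation}

\emph{Step 2: the Floquet exponent.} Consider the recursion $W_i=\mu-\beta_i-\alpha_i^2/W_{i-1}$. Its continued fractions toward $i=-\infty$ and $i=+\infty$ give two solutions $W_i$ and $\hat W_i$. These are periodic in $\theta$ and analytic in $\mu$ outside a bounded real interval. Write $W=W_0$ and $\hat W=\hat W_0$. Then $\im W>0\ge\im\hat W$ for $\im\mu>0$, and at infinity
\[ W=\mu-\beta+O(1/\mu),\qquad\hat W=\alpha^2/\mu+O(1/\mu^2). \]
By the Toda equations, the defect $E_i=W_i'-\alpha_{i+1}^2-W_i^2-(\beta_i-\mu)W_i$ satisfies $E_i=\alpha_i^2E_{i-1}/W_{i-1}^2$. For large $|\mu|$, the defects are bounded in $i$ and the factor is small, so they vanish. The same argument with $i$ reversed applies to $\hat W_i$. Thus $W$ and $\hat W$ solve \eqref{lim}, and
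\begin{equation}\label{sum}
(\log(W-\hat W))'=W+\hat W+\beta-\mu.
\end{equation}
Let $w(\mu)=\frac1{2\pi}\int_0^{2\pi}(W-\hat W)\,{\rm d}\theta=\mu+O(1/\mu)$. By \eqref{sum}, the eigenvalue of $T$ on $(1,W)^T$ is $\e^{-\pi w}$. Hence $\Delta=2\cosh\pi w$, and $w$ extends continuously from above to $\R$.

If $\mu\in\R$ and $|\Delta|<2$, then $\hat W=\overline W$, and the real solutions of \eqref{lim} are
\begin{equation}\label{real}
\re W+\im W\cot\Psi,\qquad\Psi'=-\im W.
\end{equation}
So $\im w=\varrho$ there. On the complementary intervals, both functions are constant. By continuity, $\im w=\varrho$ on all of $\R$.

\emph{Step 3: there is at most one gap.} The function $H=(w')^2=(\Delta')^2/(\pi^2(\Delta^2-4))$ is meromorphic and tends to $1$ at infinity. It is therefore rational, with as many zeros as poles. Let $\mathcal E$ be the closure of $\{\mu\in\R:|\Delta|<2\}$, a nonempty finite union of compact intervals. At a zero of $\Delta^2-4$ of order $l$, the order of $H$ is $l-2$. So the poles of $H$ are simple and lie at endpoints of $\mathcal E$, and every other endpoint is a zero of $H$.

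On a bounded gap of $\mathcal E$, the function $w-\i\varrho$ is real and vanishes at both ends. It has a critical point, which is a zero of $H$ of order at least two. If both ends are poles, $w$ has square-root singularities there. Since $\varrho\in\{0,1\}$ on the gap, \eqref{rot} forces $w'$ to have the same sign near the two ends. There are then at least two critical points. In every case, zeros of $H$ outnumber poles by at least two on the closed gap. Only the two extreme points of $\mathcal E$ can compensate for this, so there is at most one bounded gap.

If there is one gap, the count and the symmetry give
\begin{equation}\label{wprime}
w'=(\mu^2-c)/\sqrt{R(\mu)}
\end{equation}
for some $0<c<\mu_-^2<\mu_+^2$, with $R$ of the form \eqref{beta}. Put $\kappa=\mu_-/\mu_+$. From $w(0)=w(\mu_-)=\i$, we get $c=\mu_+^2(1-\mathsf E/\mathsf K)$. From \eqref{sigma}, we get $\sigma=w'(0)=c/(\mu_+\mu_-)$. Finally, $w(\mu_+)=0$ and Legendre's relation give
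\[ 1=\int_{\mu_-}^{\mu_+}\frac{t^2-c}{\sqrt{-R(t)}}\,{\rm d}t=\mu_+\bigl(\mathsf E'-(1-\mathsf E/\mathsf K)\mathsf K'\bigr)=\frac{\pi\mu_+}{2\mathsf K}, \]
where $\mathsf K',\mathsf E'$ are the complementary integrals. This is \eqref{kappa}.

If there is no gap, $H$ has a double zero at $0$, where $\varrho$ is maximal. Then \eqref{wprime} holds with $c=\mu_-=0$, so $\sigma=0$ and $\mu_+=1$. In both cases, the claims about $\varrho$ and $\Delta$ follow.

\emph{Step 4: the coefficients.} The fixed points of $T$ satisfy $(W-\hat W)^2T_{12}^2=\Delta^2-4$. Hence $U=\sqrt R/(W-\hat W)$ extends meromorphically to $\mathbb C$ and has no nonreal poles. By \eqref{wprime}, the only real zero of $(\Delta^2-4)/R$ is a double zero at $0$, where $T_{12}$ vanishes too. So $U$ is entire, and its expansion at infinity gives $U=\mu+\beta$. Together with \eqref{sum}, this proves \eqref{W}.

Expanding $\hat W$ at infinity gives $4\alpha^2=\mu_+^2+\mu_-^2-2\beta^2-2\beta'$. Insert \eqref{W} into \eqref{lim} and compare the polar parts at $\mu=-\beta$. We obtain $(\beta')^2=R(\beta)$ and $2\beta''=R'(\beta)$. These identities give the formula for $\Pi_\mu$ and, since $\beta(0)=0$, they give $\beta=\pm\mu_-\sn(\mu_+\theta)$. If $\sigma>0$, then \eqref{sigma} shows that $W(\mu,\pi r)\to\infty$ as $\mu\to0$. Since $\sqrt R(0)=-\mu_+\mu_-$, this requires $\beta'(\pi r)=\mu_+\mu_-$, which fixes the sign.
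\end{proof}

\subsection{Proof of Theorem~\ref{t3}}

\begin{lemma}\label{local}
Let $N/\xi_p\to\mu\in(0,\mu_+)$. Along a subsequence, $Nm(\xi_p+z,\theta)$ converges to a limit $G(z,\theta)$, locally uniformly on $\mathbb C\times\R$ in the spherical metric.
\begin{enumerate}
\item If $\mu>\mu_-$, then for some real constant $\Psi_0$,
\[ G=|W|\,\frac{\sin(\Psi+\varphi)}{\sin\Psi},\qquad\Psi(z,\theta)=\Psi_0+\frac\psi2(z-\theta)-\int_0^\theta\im W. \]
\item If $\mu\le\mu_-$ and $G(\cdot,\theta)$ is not constant, then $\mu=\mu_-$ and $G(\cdot,\theta)$ is a M\"obius map.
\end{enumerate}
In both cases, a nonconstant $G(\cdot,\theta)$ solves $\partial_zG=-\psi\,\Pi_\mu(G)/\sqrt{-R(\mu)}$, where the coefficient is extended by continuity to $\mu=\mu_-$.
\end{lemma}
\begin{proof}
By \eqref{sys} and \eqref{Phi}, for real $z$,
\[ \Phi(\xi_p+z+2\pi,\theta)=\tilde T(\Phi(\xi_p+z,\theta))+o(1), \]
where $\tilde T$ is the lift of the projective action of $T$ with translation number $\pi(1-\varrho)<\pi$. Thus $\max_\Phi(\tilde T(\Phi)-\Phi)<\pi$. On each real interval of length $2\pi$, the functions $Nm(\xi_p+z,\theta)$ therefore omit an arc of $\R\cup\{\infty\}$ of fixed size. They take no real values for nonreal $z$. Montel's theorem gives convergence for $\theta=0$, and \eqref{sys} propagates it to all $\theta$. The limit solves \eqref{lim} along characteristics, and $G(z+2\pi,\theta)$ is the image of $G(z,\theta)$ under $T$.

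Let $\mu>\mu_-$ and $\theta=0$. The function $E=(G-\overline W)/(G-W)$ is bounded by $1$ in the upper half-plane and is unimodular on $\R$. Its argument increases by exactly $2\pi\psi$ over each interval of length $2\pi$. So $\e^{-\i\psi z}E$ is a holomorphic function of $\zeta=\e^{\i z}$ in the punctured disk, bounded by $|\zeta|^{-\psi}$. Since $\psi<1$, the singularity is removable. This function is unimodular on the circle with winding number zero, hence constant. Together with \eqref{real} and $\arg W=\varphi$, this proves statement 1. Differentiation gives the equation for $G$.

Let $\mu\le\mu_-$. Then $\tilde T$ has translation number zero. If $G(\cdot,\theta)$ is not constant, its lifted angle is strictly increasing, so it omits every fixed point of $T$. Move one of them to $\infty$ by a real M\"obius map. We obtain a real entire function mapping one half-plane into another, and such a function is affine. So $G$ is a M\"obius map and $T$ has only one fixed point, which forces $\mu=\mu_-$. By continuity from $\mu>\mu_-$, the parabolic map $T$ is the time-$2\pi$ map of the stated vector field. Both $G$ and the nonconstant orbits of this field are affine in the above coordinate, with the same increment over $2\pi$. Hence $G$ is such an orbit.
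\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{t3}}]
Apply Lemma~\ref{local}, and write $\Psi_\pm=\Psi(z,\pm\theta)$. By Lemma~\ref{elliptic},
\[ \im W=\frac{\sqrt{-R}}{2(\mu+\beta)},\qquad|W|^2=\alpha^2\frac{\mu-\beta}{\mu+\beta},\qquad\varphi'=\im\frac{W'}W=-\frac{\beta\sqrt{-R}}{\mu^2-\beta^2}. \]
Therefore $\Psi_--\Psi_+=\chi(\theta)$, and $S=\Psi_++\Psi_-+\varphi=2\Psi_0+\varphi(0)+\psi z$ does not depend on $\theta$. The limiting eigenvalue equation $G(z,\theta)+G(z,-\theta)=0$ becomes
\[ (\mu-\beta)\sin(\Psi_++\varphi)\sin\Psi_-+(\mu+\beta)\sin(\Psi_-+\varphi)\sin\Psi_+=0, \]
which is $\cos S=F(\theta)$. Note that $|F|<1$. In terms of angles, the equation of Lemma~\ref{secular} is $\Phi(\xi,\theta)+\Phi(\xi,-\theta)\in\pi\Z$. Its left-hand side converges locally uniformly to a strictly increasing function of $z$, so its roots converge uniformly in $\theta$. Taking $\xi_p=N/\mu$ shows that suitable indices $j$ exist.

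Now take $\xi_p=\omega_j(0)$. By \eqref{edges}, this is a pole of $m(\cdot,0)$ for odd $j$ and a zero for even $j$. At $z=0$, we thus have $S\equiv(-1)^{j-1}\varphi(0)=(-1)^{j-1}\arccos F(0)$. This gives the asserted limit, which is independent of the subsequence.

Finally, $\chi(\pi)=\pi\psi+\pi\varrho=\pi$, so $F(\pi)=-\cos\varphi(\pi)$. With $\varepsilon=(-1)^{r-i}$, we have
\[ \mu^2-\beta'(i\pi)+\i\sqrt{-R}=\mu_+^2(1-\varepsilon\kappa)\,\e^{\i\gamma}(\cos\gamma+\i\varepsilon\kappa\sin\gamma), \]
and hence
\begin{equation}\label{phiend}
\varphi(i\pi)=\gamma+(-1)^{r-i}\arctan(\kappa\tan\gamma).
\end{equation}
The distance between the two values \eqref{edges} tends to $(\pi-\varphi(0)-\varphi(\pi))/\psi$, and $B(j\pi)-A(j\pi)\to2\varphi(j\pi)/\psi$. These are the band and stop band widths by Theorem~\ref{t2}(c), whose proof below uses only the preceding lemmas and \eqref{phiend}.
\end{proof}

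\subsection{Proof of Theorem~\ref{t2}}
\begin{proof}
(b) For $k=0$, only one basis function crosses a breakpoint, so $\det(f_{p,0}-\lambda h_{p,0})$ is affine in $\cos\theta$. If $\omega_j$ took a value twice on $[0,\pi]$, this value would be an eigenfrequency for every $\theta$. This contradicts Theorem~\ref{t1}. The direction of monotonicity follows from \eqref{abs} and \eqref{edges}.

(a) We may assume $p\ge2$. Since $\omega\le\pi N/2$, the first inequality in \eqref{abs} gives \eqref{H}. If $x^-\le0$ or $x\le2\pi$, use instead $d_1=N\ge6$ or $\ell_1=N\ge6$. Lemma~\ref{crit} applies.

(c) Suppose first that $r\le p/10$. Interpolate $\xi^{p+1}v(\xi)$ at the $r$ lattice points nearest to $0$. For $|\xi|\ge\pi r$, Lagrange's formula yields
\[ |v(\xi)|\le\|v\|\Bigl(\frac{\pi r}{|\xi|}\Bigr)^{p+1}\frac{(2|\xi|/\pi)^{r-1}}{(r-1)!}\le\|v\|\,(2\e)^r\Bigl(\frac{\pi r}{|\xi|}\Bigr)^{k+2}. \]
Thus $\sum_{|\xi|>\pi p}\xi^2|v(\xi)|^2=o(\|v\|^2)$ as $p\to\infty$. All eigenvalues are at most $\pi^2p^2+o(1)$, and (a) applies.

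Now let $r>p/10$. We claim that, for large $p$,
\begin{equation}\label{rel}
A(x+2\pi)-B(x)\ge4.5\,A(x+2\pi)/N,\qquad0<x<\pi(r-1).
\end{equation}
This gives $d_1+d_2\ge4$, $\ell_2\ge e_2+4$, and either $\ell_1=N$ or $\ell_1-e_1\ge4.5(1-e_1/N)$. The last quantity is at least $4$ unless $\ell_1>e_1>N/9$. So \eqref{H} holds for large $p$, and it suffices to prove \eqref{rel}.

Suppose that \eqref{rel} fails at points $x_p$, along a sequence with $k/p\to\sigma\le0.9$ and $x_p\to\theta$ modulo $2\pi$. Put $\xi_p=B(x_p)$ and $\delta_p=A(x_p+2\pi)-\xi_p$. Then $\limsup N\delta_p/\xi_p\le4.5$. Since $\delta_p>2\pi$, we may assume that $N/\xi_p\to\mu<0.72$. Recall that $\mu_+\ge1$.

\emph{Case $\mu>0$.} Here $\delta_p\to\delta<\infty$ along a subsequence. The limit $G(\cdot,\theta)$ of Lemma~\ref{local} passes from $\infty$ to $0$ through positive values on $[0,\delta]$. In particular, $\mu\ge\mu_-$. If $\mu>\mu_-$, then $\delta=2(\pi-\varphi(\theta))/\psi$. Let $\gamma'=\pi/2-\gamma$. The function $\varphi$ is even and monotone on $[0,\pi]$, so \eqref{phiend} gives
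\[ \pi-\varphi\ge\gamma'+\arcsin\Bigl(\frac{\mu_+}\mu\sin\gamma'\Bigr)\ge\Bigl(1+\frac{\mu_+}\mu\Bigr)\gamma'. \]
On the other hand, $\psi\le\mu\int_{\mu_-}^\mu t\,{\rm d}t/\sqrt{-R(t)}=\mu\gamma'$. Hence $\mu\delta\ge2(1+\mu_+/\mu)>4.7$, a contradiction. For $\mu=\mu_-$, the same bound follows from the continuous dependence on $\mu$ of the differential equation in Lemma~\ref{local}.

\emph{Case $\mu=0$.} By \eqref{Z}, the values $Nm(\xi_p+2\pi i,x_p)$ form an Euler scheme, with step tending to $0$, for the projective flow generated by $Z(\theta)$. The total time is bounded because $N\delta_p/\xi_p$ is bounded. So an orbit of this flow crosses $[0,\infty]$ in finite time. By Lemma~\ref{elliptic}, the fixed-point polynomial of $T$ is $T_{12}\Pi_\mu/(\mu+\beta)$, where $T_{12}/(\mu+\beta)=\pm\sqrt{(\Delta^2-4)/R}=O(\mu)$. Thus the generating field is a multiple of $\Pi_0(t)=\beta t^2+(\beta^2+\beta')t-\alpha^2\beta$. This polynomial has a root in $[0,\infty)$, which the orbit cannot reach. The contradiction proves \eqref{rel}.
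\end{proof}

\subsection{Proof of Theorem~\ref{t4}}
\begin{proof}
By reflection, we identify $\Ss_n^{\rm odd}$ with the odd $2n$-periodic splines. The $2n$-periodic splines form the direct sum of the spaces $\Ss^{i\pi/n}$, $-n<i\le n$. This sum is orthogonal for the stiffness form, the mass form, and the Euclidean product of B-spline coefficients. Reflection preserves all three forms and maps $\Ss^\theta$ to $\Ss^{-\theta}$. The odd subspace therefore splits into one copy of each $\Ss^{i\pi/n}$, $1\le i<n$, and the odd parts of $\Ss^0$ and $\Ss^\pi$. The parity rule in Theorem~\ref{t1} now gives statement 1.

Let $\lambda_J^{\rm odd}$ be the eigenvalues on $\Ss_n^{\rm odd}$. The min-max principle gives $\lambda_J\le\lambda_J^{\rm odd}\le\lambda_{J+q}$ whenever the indices are in range. This proves the first part of statement 2. Exactly one of the two edges of each stop band has an odd eigenfunction. So, if all branches are monotone, $\lambda_J^{\rm odd}=\omega(J\pi/n)^2$, and the second part follows.

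Let $k\le1$. The coefficients of a spline with respect to the B-splines that vanish at $0$ and $n$ are values of its blossom. Their arguments contain each endpoint at most $p-1$ times if $k=1$, and at most $p$ times if $k=0$. In both cases, the bound is $r$. These values are therefore also B-spline coefficients of the odd periodic extension. The other coefficients of the extension are their negatives or zero. So the identification preserves the Euclidean product up to a constant factor. The odd parts of $\Ss^0$ and $\Ss^\pi$ do not depend on $n$, and they make up the whole space for $n=1$. This proves statement 3.
\end{proof}

\subsection{Proof of Theorem~\ref{t5}}
\begin{proof}
Represent a polynomial $u$ on $[0,1]$ by its Bernstein coefficients $c_0,\ldots,c_p$. For $k=1$, its B-spline coefficients are $c_1,\ldots,c_{p-1}$. The odd elements of $\Ss^0\oplus\Ss^\pi$ correspond to $c_0=c_p=0$, and the even ones to $c_0=c_1$, $c_p=c_{p-1}$. Let $\mathcal D$ and $\mathcal N$ be the positive indices of the form $\int u^2-\lambda\sum_{i=1}^{p-1}c_i^2$ on these two spaces. Then $\mathcal D$ counts the eigenvalues of $M_{1,p,1}$ above $\lambda$. Also $\mathcal D+\mathcal N=n_0+n_\pi$, where $n_\theta$ counts the eigenvalues of $h_{p,1}(\theta)$ above $\lambda$. If $n_0\ge1$ and $n_0,n_\pi\le\alpha_p$, the conjecture gives $\mathcal D=\lfloor n_\pi/2\rfloor+\lfloor(n_0-1)/2\rfloor$. Thus it implies $\mathcal N>\mathcal D$. We find such a $\lambda$ with $\mathcal N\le\mathcal D$.

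The Bernstein mass matrix has the eigenvalues
\[ \eta_l=\frac{p!^2}{(p-l)!\,(p+l+1)!},\qquad l=0,\ldots,p, \]
and its eigenvectors represent the shifted Legendre polynomials \cite{Der,LS}. The $l$th unit eigenvector thus satisfies $c_0^2=(2l+1)\eta_l$ and $c_0-c_1=t_lc_0$, where $t_l=l(l+1)/p$. Split the problem by parity about $x=1/2$. In one parity class, let $\mathcal B$ be the Bernstein mass matrix minus $\lambda I$, and set
\[ g_i=\lambda\sum_l\frac{2(2l+1)\,t_l^i}{1-\lambda/\eta_l},\qquad\mathcal G=\begin{bmatrix}1+g_0&g_1\\g_1&g_2\end{bmatrix}, \]
where $l$ runs over the class. We need the inertia of $\mathcal B$ on $\{c_0=0\}$ and of $\mathcal B+2\lambda c_0^2$ on $\{c_0=c_1\}$. Let ${\rm in}_\pm$ denote the positive and negative indices. Bordering and taking Schur complements, we find that the class contributes ${\rm in}_+(\mathcal B)-\mathbf 1_{g_0>0}$ to $\mathcal D$ and ${\rm in}_+(\mathcal B)+{\rm in}_-(\mathcal G)-1$ to $\mathcal N$. Its contribution to $\mathcal N-\mathcal D$ is therefore at most $0$ if
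\begin{equation}\label{alt}
-1<g_0<0,\qquad\text{or}\qquad g_0>0\ \text{and}\ \det\mathcal G>0.
\end{equation}

Take $\tau=7/4$, $J=\lfloor\sqrt{\tau p}\rfloor$, and $\lambda=\eta_J^{2/3}\eta_{J+1}^{1/3}$. The constant function gives $n_0\ge1$. Moreover, $n_0,n_\pi\le J+3<\alpha_p$ for large $p$. From
\[ \log\frac{\eta_0}{\eta_l}=\sum_{i=1}^l\log\frac{p+1+i}{p+1-i}\ge\frac{l(l+1)}{p+1}, \]
we get $p\lambda\to\e^{-\tau}$. Fix a small $\delta>0$. The terms of $g_i/(p\lambda)$ with $|l-J|>\delta J$ form a Riemann sum for $t^i/(1-\e^{t-\tau})$, with exponentially decaying tails. Each remaining term equals $-2\tau^i/(l-J-1/3)+O(1/J)$. Their sum is $\tau^i\pi\cot(\pi/6)+O(\delta)+o(1)$ in the class of $J$, and $-\tau^i\pi\cot(\pi/3)+O(\delta)+o(1)$ in the other class. Letting $p\to\infty$ and then $\delta\to0$, we obtain
\[ \e^\tau(g_0,g_1,g_2)\to(x,\ \tau x+H_1,\ \tau^2x+2\tau H_1+H_2),\qquad H_i=\int_{-\tau}^\infty\frac{t^i\,{\rm d}t}{1-\e^t}. \]
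Here $x=\log(\e^\tau-1)+\pi\sqrt3>6.9$ in the first class, and $x=\log(\e^\tau-1)-\pi/\sqrt3\in(-0.3,-0.2)$ in the second. The second class satisfies the first alternative in \eqref{alt}. For the first class, the inequalities $1+t/2\le t/(1-\e^{-t})\le1+t/2+t^2/12$ give
\[ 0>H_1\ge-\frac{\pi^2}6-\tau-\frac{\tau^2}4-\frac{\tau^3}{36}>-4.31,\qquad H_2\ge\frac{\tau^2}2+\frac{\tau^3}6-2\zeta(3)>0. \]
Consequently,
\[ \e^\tau\det\mathcal G\to\tau^2x+2\tau H_1+H_2+\e^{-\tau}(xH_2-H_1^2)>21.1-15.1-3.3>0. \]
Both classes satisfy \eqref{alt} for large $p$, so $\mathcal N\le\mathcal D$.
\end{proof}

\section{Examples}\label{ex}

\begin{example}
For $p=3$ and $k=1$, the ranges of the two eigenvalue functions are $[0,168/17]$ and $[10,42]$. The stop band is very narrow but nonempty, as Theorem~\ref{t1} requires. Since $p+2$ is odd, the second branch is sampled at both endpoints. Indeed, $10$ and $42$ are the eigenvalues of $L_{1,3,1}$.
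\end{example}

\begin{example}
The Fourier coefficients for $(p+1,k+1)$ are $yv$, where $v$ runs over those for $(p,k)$. Since $\|v\|^2\le\|yv\|\,\|\xi v\|$, the largest frequency does not increase along $p-k=r$. For $k=0$ and $r=1,2,3$, it is at most $\sqrt{12}$, $\sqrt{60}$, and $\sqrt{171}$, by the inverse inequality for polynomials on one element. Cases (a) and (b) of Theorem~\ref{t2} then show that all branches are strictly monotone whenever $p-k\le3$, for every $p$.
\end{example}

\begin{example}
For $\sigma=0$, we have $\beta=0$, $\mu=\cos\gamma$, $\psi=1-\sin\gamma$, and $F(\theta)=\mu\cos\theta$. Neighboring stop bands in Theorem~\ref{t3} then have the same limiting width. For $\sigma>0$, the ratio of a narrow stop band to a wide one tends to $0$ as $\mu\downarrow\mu_-$, so the branches gather in pairs.
\end{example}

\section{Conclusions}\label{conc}

On a uniform one-dimensional mesh, the spline discretization of $-u''$ has disjoint spectral bands for every degree and smoothness, and its branches are strictly monotone except possibly for finitely many pairs $(p,k)$. Whenever they are monotone, all eigenvalues except at most $2\lfloor k/2\rfloor(p-k)$ are exact samples of the symbol at points within $k\pi/n$ of the uniform grid.

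Two questions remain. We expect Theorem~\ref{t2} to hold without exceptions; by Lemma~\ref{crit}, this would follow from an effective version of \eqref{rel}. Also, by Theorem~\ref{t4}, the correct replacement for the grids in Conjecture~A.2 is determined by the case $n=1$, but we have not found it.

\end{document}
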